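\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[english]{babel}

\newcommand{\R}{{\mathbb R}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\sX}{{\mathcal X}}
\newcommand{\sU}{{\mathcal U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\diag}{\operatorname{diag}}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{res}{Lemma}

\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\thispagestyle{empty}
\begin{center}
{\Large \sc
How Many Moments Does the Delaunay Tessellation Field Estimator Have?}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{verse}
{\footnotesize
\noindent
{\bf Abstract}\\
\noindent
For a stationary Poisson process in $\R^d$, $d\geq2$, we find the exact
asymptotics of the upper tail of the Delaunay tessellation field estimator.
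Its $p$-th moment is finite if and only if
$p<d+2-\max_k k(d-k)/(2d-k)$, the maximum being over $k=0,\dots,d$. The
threshold is $11/3$ in the plane and $9/2$ in space, and is always lower than
that of the Voronoi estimator. The highest values come from flat groups of
$d+2$ points: filaments in the plane, sheets in space. The tail carries a
logarithmic factor precisely when $d^2$ is a triangular number, that is, for
$d=6,35,204,\dots$\\[0.2in]

\noindent
{\em Keywords \& Phrases:}
contiguous Voronoi cell, Delaunay tessellation field estimator, Fr\'echet
distribution, Poisson point process, regular variation, small cells.

\noindent
{\em 2020 Mathematics Subject Classification:}
60D05, 60G55, 60G70, 62M30.
}
\end{verse}

\section{Preliminaries and notation}

Fix $d\geq2$. We write $|\cdot|$ for volume, $b(x,r)$ for an open ball, $B$ for
the closed unit ball, $\omega_d=|B|$, and $x^{(j)}$ for the $j$-th coordinate
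of $x$. The letter $c\geq1$ stands for a constant that depends on $d$ only and
may change from one occurrence to the next. Throughout, $\eps>0$ is
sufficiently small and $L=\log(1/\eps)$.

Consider a locally finite set $\varphi\subset\R^d$ in general quadratic position
\cite{Moll94}. The {\em Voronoi cell\/} $C(x\mid\varphi)$ is the set of
locations for which $x$ is a nearest point of $\varphi$. When bounded, it is a
simple polytope. Its facets correspond to the {\em neighbours\/} of $x$. The
facets of $x_1,\dots,x_d$ meet in a vertex if and only if the simplex
$D(x,x_1,\dots,x_d)$ is a {\em Delaunay cell}. The Delaunay cells with vertex
$x$ together make up the {\em contiguous Voronoi cell\/} $W(x\mid\varphi)$,
which need not be convex.

Unless stated otherwise, $\Phi$ is a Poisson process of unit intensity on
$\R^d$. We abbreviate
\[
C=C(0\mid\Phi\cup\{0\}),\qquad W=W(0\mid\Phi\cup\{0\}),
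\]
and let $N$ be the number of neighbours of the origin. If $C\not\subset LB$,
one of a bounded number of fixed balls of radius $L/2$ misses $\Phi$. If
$C\subset LB$, all neighbours lie in $2LB$, and this ball holds more than
$L^{d+1}$ points with probability at most $\exp(cL^d-L^{d+1})$. Hence
\begin{equation}
\label{e:regular}
\PP\bigl(C\subset LB\mbox{ and $C$ has at most $L^{d(d+1)}$ vertices}\bigr)
=1-o(\eps^{2d}).
\end{equation}

A new point changes a Voronoi cell $K$ of the origin if it falls in the {\em
flower\/} $\bigcup_{y\in K}b(y,\|y\|)$. In terms of the support function $h_K$,
the flower has volume
\begin{equation}
\label{e:flower}
F(K)=\frac{2^d}{d}\int_{\partial B}h_K(u)^d\,du
\;\geq\;\omega_d\max_{y\in K}\|y\|^d.
\end{equation}
For a $d\times(d+1)$ matrix $X$ with columns $x_0,\dots,x_d$, let $S(X)$ be the
convex hull of the columns, and let $\sX$ be the set of $X$ for which $0$ is
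interior to $S(X)$. For $X\in\sX$, the set
$C(X)=\{y:2\langle y,x_i\rangle\leq\|x_i\|^2,\ i=0,\dots,d\}$ is a simplex. If
$N=d+1$ and $X$ is the matrix of neighbours, then $X\in\sX$, $C=C(X)$ and
$W=S(X)$. By the multivariate Mecke formula \cite{LastPenr18}, on the event
$\{N=d+1\}$ this matrix, with its columns in random order, is distributed
according to
\begin{equation}
\label{e:simplex}
\frac{1}{(d+1)!}\,1\{X\in\sX\}\,e^{-F(C(X))}\,dX .
\end{equation}

We shall use the singular value decomposition $X=U\diag(a)V$. Here $U$ is
orthogonal, $a_1>\dots>a_d>0$, and $V$ is a $d\times(d+1)$ matrix with
orthonormal rows; the $d$ free signs are chosen at random. With $dU$ and $dV$
the invariant probability measures,
\begin{equation}
\label{e:svd}
dX=\zeta_d\prod_{i<j}(a_i^2-a_j^2)\prod_j a_j\;da\,dU\,dV,\qquad
\zeta_d=2^{-d}\prod_{j=1}^d j(j+1)\,\omega_j\,\omega_{j+1},
\end{equation}
see e.g.\ \cite{EdelRao05}. Note that $X\in\sX$ if and only if $V\in\sX$, and
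that $|S(X)|=|S(V)|\prod_ja_j$.

\section{The estimator and its critical exponent}

The Delaunay tessellation field estimator (DTFE) is due to Schaap and Van de
Weygaert \cite{SchaWeyg00,Scha07}. We apply it to the whole of $\Phi$, so that
there are no edge effects.

\begin{defn}
\label{d:DTFE}
At $x\in\Phi$, put $\widehat{\lambda(x)}=(d+1)/|W(x\mid\Phi)|$. At a location
$z$ interior to a Delaunay cell $D$, put
\[
\widehat{\lambda(z)}=\sum_{x\in\Phi\cap D}\frac{\tau_x(z)}{|W(x\mid\Phi)|}.
\]
For {\em averaging}, $\tau_x(z)=1$. For {\em linear interpolation},
$\tau_x(z)$ is $d+1$ times the barycentric coordinate of $z$ in $D$ that
belongs to $x$.
\end{defn}

Van Lieshout \cite{Lies09,Lies12} studied the averaging version. She showed
that it is unbiased for a stationary Poisson process of intensity $\lambda$,
and wrote its variance as $c_d\lambda^2$, where $c_d$ involves $\EE[1/|W|]$. In
\cite{Lies09} the constant is computed for $d=1$ and simulated for $d=2$;
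whether it is finite for $d\geq2$ is not discussed. We ask how far such a moment
analysis can be continued. Which moments of the DTFE exist, and which point
configurations make the others diverge?

To our knowledge, the tail has so far been studied by simulation only. For
$d=3$, the density of the estimator is commonly approximated by
$\frac{1944}{5}t^{-8}e^{-6/t}$ \cite{Plat11,Scha07}, which has moments of all
orders below $7$. Pandey et al.\ \cite{Pand13} observed that this formula
underpredicts high values. Rigorous results on small cells concern single cells
of a tessellation. Rathie's formula \cite{Rath92} implies that the typical
Poisson--Delaunay triangle has area below $\eps$ with probability of order
$\eps^{5/3}$, and Chenavier \cite{Chen14} obtained the limit law of the smallest
triangle in a large window. Gusakova, Kabluchko and Th\"ale \cite{GKT22} treat
the lower tail for weighted typical simplices. These results start from the
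explicit law of one simplex, whereas $W$ consists of a random number of
dependent simplices. That small cells tend to have the least possible number of
facets is known for Voronoi cells of small circumradius \cite{CalkChen14} and
in hyperplane tessellations \cite{Bonn18}; see \cite{BRT14} for small cells of
degenerate shape.

Our answer is phrased in terms of the following numbers.

\begin{defn}
\label{d:alpha}
For $k=0,\dots,d$, let
\[
\alpha(k)=d+1-\frac{k(d-k)}{2d-k}.
\]
Write $\alpha$ for the minimum of $\alpha(k)$, $\kappa$ for the smallest
minimiser, and $1+\theta$ for the number of minimisers.
\end{defn}

With $s=2d-k$ we have $\alpha(k)=s+2d^2/s-2d+1$, a strictly convex function of
$s$, and $\alpha(0)=\alpha(d)=d+1$. So $\theta\in\{0,1\}$, the minimisers are
$\kappa$ and $\kappa+\theta$, and
\[
1\leq\kappa\leq\kappa+\theta\leq d-1,\qquad 2(\sqrt2-1)\,d+1<\alpha<d+1 .
\]
The lower bound on $\alpha$ is accurate to $O(1/d)$. Moreover, $\theta=1$ if and
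only if $s(s-1)=2d^2$ for an integer $s$, which is then $2d-\kappa$. This is
Pell's equation $(2s-1)^2-8d^2=1$, whose solutions with $d\geq2$ are
$d=6,35,204,1189,\dots$

We shall prove that $\PP(\widehat{\lambda(0)}>t)$ is asymptotic to a constant
multiple of $t^{-\alpha-1}(\log t)^\theta$. The first few values are as follows.
\[
\begin{array}{c|cccccc}
d & 2 & 3 & 4 & 5 & 6 & 7\\ \hline
\alpha+1 & 11/3 & 9/2 & 16/3 & 43/7 & 7 & 39/5\\
\kappa & 1 & 2 & 2 & 3 & 3 & 4\\
\theta & 0 & 0 & 0 & 0 & 1 & 0
\end{array}
\]

A heuristic explains the formula. Surround the origin by $d+1$ points in a box
with $k$ sides of length $r$ and $d-k$ sides of length $r^2$. The box is just
thick enough for the circumscribed balls to stay bounded, so they are empty with
a probability that does not vanish as $r\to0$. The volume of the box is
$\eps=r^{2d-k}$, and it has about $r^{-k(d-k)}$ distinguishable orientations.
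The total probability is about $\eps^{d+1}r^{-k(d-k)}=\eps^{\alpha(k)}$. The main
task is to show that no other configuration is more likely, however many
neighbours and length scales it involves.

\section{Upper bounds for small contiguous Voronoi cells}

We record the length scales of a configuration by two integer vectors. The first
describes the axes of the Voronoi cell, the second a few selected neighbours.

\begin{defn}
A {\em profile\/} consists of integers $0\leq\beta_1\leq\dots\leq\beta_d$ and
$\nu_j\geq\beta_j$, $j=1,\dots,d$. Put $\nu_0=\max_j\nu_j$,
$\nu_*=\min_j\nu_j$ and
\[
\sigma=\sum_{j=1}^d(2\nu_j-\beta_j),\qquad
\eta=\sum_{i<j}(\beta_j-\beta_i),\qquad
\chi=\sum_{i=0}^d\sum_{j=1}^d\bigl(2\nu_i-\min(\beta_j,\nu_i)\bigr)-\eta .
\]
For $i=0,\dots,d$, let $Q_i$ be the box
$\{x:|x^{(j)}|\leq2^{-2\nu_i+\min(\beta_j,\nu_i)},\ j=1,\dots,d\}$.
\end{defn}

\begin{res}
\label{l:geometry}
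Let $H\geq2$, and let $\varphi\ni0$ be in general quadratic position. Suppose
that $K=C(0\mid\varphi)$ lies in $HB$ and has at most $H$ vertices. Then there
are a profile, distinct neighbours $x_0,\dots,x_d$ of the origin, and a set
$\sU$ of orthogonal matrices of invariant measure at least $2^{-\eta}/c$, such
that
\begin{enumerate}
\item[(i)] $x_i\in H^c\,UQ_i$ for all $U\in\sU$ and $i=0,\dots,d$;
\item[(ii)] $D(0,x_1,\dots,x_d)$ is a Delaunay cell of volume at least
$H^{-c}2^{-\sigma}$;
\item[(iii)] $|K|\geq\omega_d\,2^{-(\beta_1+\dots+\beta_d)}$.
\end{enumerate}
\end{res}

\begin{proof}
It suffices to prove the three claims for $\varphi/H$, so assume $K\subset B$.
By John's theorem \cite{John48}, $z+E\subset K\subset z+dE$ for some point $z$
and centred ellipsoid $E$. Rotate to the axes of $E$ and round its semi-axes
down to powers of two. This gives
\[
z+RB\subset K\subset z+2dRB,\qquad R=\diag(\rho_1,\dots,\rho_d),\quad
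\rho_j=2^{-\beta_j},
\]
with integers $0\leq\beta_1\leq\dots\leq\beta_d$, and (iii) follows. A neighbour
$x$ satisfies $\|x\|^2/2=h_K(x)\leq h_K(x)+h_K(-x)$, whence
\begin{equation}
\label{e:parabola}
\|x\|^2\leq8d\,\|Rx\| .
\end{equation}

The polytope $K'=R^{-1}(K-z)$ lies between $B$ and $2dB$, and its unit facet
normals are $n(x)=Rx/\|Rx\|$. Let $y$ be a vertex of $K'$, and let
$n_1,\dots,n_d$ be the normals that generate its normal cone. Every unit vector
$u$ in this cone has $\langle y,u\rangle=h_{K'}(u)\geq1$, while $\|y\|\leq2d$.
This has two consequences. First, the angular diameter of the cone is at most
$2\arccos(1/(2d))<\pi$. Secondly, if $t_i\geq0$ and $\sum t_in_i\in B$, then
$\sum t_i\leq\langle y,\sum t_in_i\rangle\leq2d$. So the cone meets $B$ in a set
of volume at most $c\,|\det(n_1,\dots,n_d)|$.

Let $x_0$ minimise $\|Rx\|$ among the neighbours. By the first consequence, the
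cones that have $n(x_0)$ as a generator miss a spherical cap of fixed size
around $-n(x_0)$. That cap is covered by the other cones, of which there are at
most $H$. By the second consequence, there is a Delaunay cell
$D(0,x_1,\dots,x_d)$ that does not have $x_0$ as a vertex and satisfies
\begin{equation}
\label{e:det}
|\det(n(x_1),\dots,n(x_d))|\geq1/(cH).
\end{equation}
Some term in the expansion of this determinant has modulus at least $1/(cH)$,
and no entry exceeds one in modulus. After relabelling, therefore,
$|n(x_j)^{(j)}|\geq1/(cH)$ for $j=1,\dots,d$. Thus
$\|Rx_j\|\leq cH\rho_j\|x_j\|$, and (\ref{e:parabola}) gives
$\|Rx_j\|\leq c_0H^2\rho_j^2$ for a constant $c_0=c_0(d)$. Let $\nu_j$ be the
largest integer for which
\begin{equation}
\label{e:nu}
\|Rx_j\|\leq c_0H^2\,4^{-\nu_j}.
\end{equation}
Then $\nu_j\geq\beta_j$, so we have a profile. By the choice of $x_0$,
(\ref{e:nu}) also holds for $j=0$. Since
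\[
|\det(x_1,\dots,x_d)|=|\det(n(x_1),\dots,n(x_d))|\prod_{j=1}^d
\frac{\|Rx_j\|}{\rho_j},
\]
claim (ii) follows from (\ref{e:det}) and the maximality of the $\nu_j$.

Finally, let $\sU$ consist of the matrices $e^A$ with $A$ skew-symmetric and
$|A_{ij}|\leq\rho_j/(c\rho_i)$ for $i<j$. The exponential map is a
diffeomorphism near zero, so $\sU$ has measure at least $2^{-\eta}/c$. The
entries of $RAR^{-1}$ are bounded by one. For $U=e^A$, the vector
$y=U^{-1}x_i$ therefore satisfies
\[
\|Ry\|=\|e^{-RAR^{-1}}Rx_i\|\leq cH^24^{-\nu_i},\qquad
\|y\|=\|x_i\|\leq cH2^{-\nu_i},
\]
by (\ref{e:nu}) and (\ref{e:parabola}). Hence
$|y^{(j)}|\leq cH^2\min(2^{\beta_j-2\nu_i},2^{-\nu_i})$, which is (i).
\end{proof}

Property (i) will be used as follows. For a given profile and $H$, the function
\[
\Psi(x_0,\dots,x_d)=c\,2^\eta\int\prod_{i=0}^d1\{x_i\in H^cUQ_i\}\,dU
\]
is at least one at the points supplied by the lemma, whereas, by Fubini's
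theorem,
\begin{equation}
\label{e:Psi}
\int\Psi(x_0,\dots,x_d)\,dx_0\cdots dx_d\leq H^c\,2^{-\chi}.
\end{equation}
Thus $\chi$ controls the probability of a profile and $\sigma$ the volume that
it produces. The next lemma compares the two.

\begin{res}
\label{l:count}
\begin{enumerate}
\item[(a)] The sum of $2^{-\chi}$ over the profiles with $\sigma=n$ is at most
$c\,(n+1)^\theta\,2^{-\alpha n}$. There are at most $(n+1)^{2d}$ such profiles.
\item[(b)] Every profile satisfies
$\chi+\nu_*\geq\left(\alpha+\frac1{2d}\right)\sigma$.
\item[(c)] Every profile satisfies $\chi\geq(d+1)\sum_j\beta_j$ and
$\chi\geq\sigma$.
\end{enumerate}
\end{res}

\begin{proof}
For $t=1,\dots,\nu_0$, let $k_t$ and $l_t$ count the indices
$j\in\{1,\dots,d\}$ with $\beta_j\geq t$ and $\nu_j\geq t$, respectively. Both
sequences are non-increasing, and $0\leq k_t\leq l_t\leq d$. Counting level by
level gives $\eta=\sum_tk_t(d-k_t)$ and
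\[
\sigma=\sum_t(2l_t-k_t),\qquad
\chi=\sum_t\bigl[(l_t+1)(2d-k_t)-k_t(d-k_t)\bigr],\qquad
\nu_*=\sum_t1\{l_t=d\}.
\]
Consequently $\chi-\alpha\sigma=\sum_t\Delta(k_t,l_t)$, where
\[
\Delta(k,l)=(l+1)(2d-k)-k(d-k)-\alpha(2l-k).
\]
This function is affine in $l$, and its values at the two ends of the range are
\[
\Delta(k,d)=(2d-k)(\alpha(k)-\alpha)\geq0,\qquad
\Delta(k,k)=2d+k(d-1-\alpha)\geq2(d-k).
\]
Therefore $\Delta(k,l)\geq2(d-l)$ for $k\leq l\leq d$, and $\Delta$ vanishes
only at the $1+\theta$ pairs $(\kappa,d)$ and $(\kappa+\theta,d)$.

Let $n_{kl}$ be the number of levels with $(k_t,l_t)=(k,l)$. By monotonicity,
these numbers determine the profile up to the order of $\nu_1,\dots,\nu_d$. If
$\sigma=n$ and the $n_{kl}$ with $\Delta(k,l)>0$ are given, the remaining ones
can be chosen in at most $(n+1)^\theta$ ways. So the sum in (a) is at most
\[
d!\,(n+1)^\theta\,2^{-\alpha n}\prod_{\Delta(k,l)>0}
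\bigl(1-2^{-\Delta(k,l)}\bigr)^{-1}.
\]
The number of profiles is bounded as stated because
$\beta_j\leq\nu_j\leq\sigma$.

For (b), sum the inequality
$\Delta(k,l)+1\{l=d\}\geq1\geq(2l-k)/(2d)$ over the levels. For (c), note that
level $t$ contributes at least $2d+k_t(d-1)\geq(d+1)k_t$ to $\chi$, and that
$\chi\geq\alpha\sigma\geq\sigma$.
\end{proof}

Let $m(\eps,H)$ be the Lebesgue measure of
$\{X\in\sX:|S(X)|\leq\eps,\ C(X)\subset HB\}$.

\begin{res}
\label{l:upper}
For $H\geq d+1$, we have $m(\eps,H)\leq H^c\eps^\alpha L^\theta$. Furthermore,
\begin{eqnarray}
\label{e:few}
\PP(|W|\leq\eps,\ N=d+1) & \leq & c\,\eps^\alpha L^\theta,\\
\label{e:many}
\PP(|W|\leq\eps,\ N>d+1) & \leq & \eps^{\alpha+1/(2d)}L^c .
\end{eqnarray}
\end{res}

\begin{proof}
Lemma~\ref{l:geometry} applies to almost every $X$ counted by $m(\eps,H)$, and
by (ii) it yields a profile with $2^{-\sigma}\leq H^c\eps$. Sum (\ref{e:Psi})
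over these profiles and over the orderings of the columns. The bound on $m$ then
follows from Lemma~\ref{l:count}(a). By (\ref{e:flower}) and (\ref{e:simplex}),
the probability in (\ref{e:few}) is at most
$\sum_{n\geq0}e^{-\omega_dn^d}m(\eps,n+d+1)$, which proves (\ref{e:few}).

For (\ref{e:many}), take $H=L^{d(d+1)}$ and work on the event in
(\ref{e:regular}). Suppose $|W|\leq\eps$ and $N>d+1$, and let $x_0,\dots,x_d$
and $D=D(0,x_1,\dots,x_d)$ be as in Lemma~\ref{l:geometry}. Again
$2^{-\sigma}\leq H^c\eps$. The vertex of $C$ that corresponds to $D$ is adjacent
to $d$ other vertices. The $j$-th of these corresponds to a Delaunay cell in
which $x_j$ is replaced by some other neighbour $x_j'$. If every $x_j'$ were
$x_0$, all $d$-element subsets of $\{x_0,\dots,x_d\}$ would give vertices of
$C$, each adjacent to the $d$ others. As the edge graph of $C$ is connected and
$d$-regular, there would be no further vertices, contradicting $N>d+1$. Hence
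$x:=x_j'\notin\{x_0,\dots,x_d\}$ for some $j$.

The Delaunay cell with vertex $x$ just found has volume at most $\eps$ and
shares a facet with $D$. Comparing heights above this facet, we see that the
distance from $x$ to the linear span of $\{x_1,\dots,x_d\}\setminus\{x_j\}$ is
at most
\[
\|x_j\|\,\eps/|D|\leq H^c\,\eps\,2^{\sigma-\nu_*},
\]
by (i) and (ii). Also $\|x\|\leq2H$. So, given the profile and $x_1,\dots,x_d$,
the point $x$ lies in a union of $d$ bounded slabs of total volume at most
$H^c\eps\,2^{\sigma-\nu_*}$. Bound the indicator of our event by the sum of
$\Psi(x_0,\dots,x_d)$ over the admissible profiles and all such
$(d+2)$-tuples of distinct points of $\Phi$. By the Mecke formula,
(\ref{e:Psi}) and Lemma~\ref{l:count}(a),(b), the expectation of this sum is at
most
\[
H^c\eps\sum_{2^{-\sigma}\leq H^c\eps}2^{\sigma-\nu_*-\chi}
\leq H^c\eps\sum_{n:\,2^{-n}\leq H^c\eps}(n+1)^{2d}\,
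2^{-(\alpha-1+1/(2d))n}\leq\eps^{\alpha+1/(2d)}L^c .
\]
The error in (\ref{e:regular}) is of smaller order, since
$\alpha+1/(2d)<2d$.
\end{proof}

\section{Volume and shape of small contiguous Voronoi cells}
\label{S:shape}

In view of (\ref{e:many}), it remains to analyse (\ref{e:simplex}). For
$V\in\sX$ with columns $v_0,\dots,v_d$ and $p,q\in[0,\infty)^d$, put
\begin{eqnarray*}
\Sigma(p,V) & = & \{z:2\langle z,v_i\rangle\leq\|\diag(p)v_i\|^2,\
i=0,\dots,d\},\\
f(p,q,V) & = & F\bigl(\diag(q)\,\Sigma(p,V)\bigr).
\end{eqnarray*}
If $X=U\diag(a)V$, substitution in the definition of $C(X)$ shows that
\begin{equation}
\label{e:cell}
C(X)=U\diag(q)\,\Sigma(p,V)\qquad\mbox{with}\qquad
p_j=\frac{a_j}{a_1},\quad q_j=\frac{a_1^2}{a_j}.
\end{equation}
In particular, $F(C(X))=f(p,q,V)$.

\begin{res}
\label{l:monotone}
For fixed $V\in\sX$, the function $f$ is finite, continuous, and non-decreasing
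in every coordinate of $p$ and $q$.
\end{res}

\begin{proof}
The set $\Sigma=\Sigma(p,V)$ is the convex hull of the $d+1$ points at which
$d$ of its constraints hold with equality. These points depend continuously on
$p$, which gives finiteness and continuity. The set contains the origin and
grows with each $p_j$. By (\ref{e:flower}), $f$ is a multiple of
$\int h_\Sigma(\diag(q)u)^d\,du$. As a function of $q_j\in\R$, this integral is
convex, because $h_\Sigma$ is convex and non-negative. It is even, as one sees
by reflecting $u$. Hence it is non-decreasing on $[0,\infty)$.
\end{proof}

Write $\kappa'=\kappa+\theta$. The limit shapes will be indexed by
\[
\xi=(p_2,\dots,p_\kappa;\ q_{\kappa'+1},\dots,q_d;\ V),
\]
where $1=p_1>p_2>\dots>p_\kappa>0$, $0<q_{\kappa'+1}<\dots<q_d$, and $V\in\sX$
has orthonormal rows. Let $f_0(\xi)$ be the value of $f$ when the remaining
coordinates of $p$ and $q$ are set to zero. With $\gamma_j=2(d+1-j)-\alpha$,
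define a non-zero measure by
\begin{eqnarray*}
d\mu(\xi) & = & \frac{\zeta_d}{(d+1)!}\,
\frac{e^{-f_0(\xi)}}{|S(V)|^{\alpha}}
\prod_{i<j\leq\kappa}\Bigl(1-\frac{p_j^2}{p_i^2}\Bigr)
\prod_{\kappa'<i<j}\Bigl(1-\frac{q_i^2}{q_j^2}\Bigr)\\
& & \times\prod_{j=2}^{\kappa}p_j^{\gamma_j-1}dp_j
\prod_{j>\kappa'}q_j^{-\gamma_j-1}dq_j\;dV,
\end{eqnarray*}
and denote its total mass by $\|\mu\|$.

\begin{thm}
\label{t:volume}
The measure $\mu$ is finite and, as $\eps\to0$,
\[
\PP(|W|\leq\eps)\sim K_d\,\eps^\alpha\left(\log\frac1\eps\right)^\theta,
\qquad
K_d=\frac{\|\mu\|}{\alpha}\times
\begin{cases}1/(2d-\kappa) & \mbox{if }\theta=0,\\
1/(2d^2) & \mbox{if }\theta=1.\end{cases}
\]
\end{thm}

\begin{proof}
By (\ref{e:many}) we may restrict attention to $\{N=d+1\}$. Put $w=|S(X)|$ and
$r=a_1$, and define $p$, $q$, and hence $\xi$, by (\ref{e:cell}). In
(\ref{e:svd}),
\[
\prod_{i<j}(a_i^2-a_j^2)\prod_ja_j\,da=
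\frac{w^\alpha}{|S(V)|^\alpha}\prod_{i<j}\Bigl(1-\frac{a_j^2}{a_i^2}\Bigr)
\prod_ja_j^{\gamma_j}\,\frac{da_j}{a_j}.
\]
For every $k$,
\[
\sum_{j\leq k}\gamma_j+2\sum_{j>k}\gamma_j
=2d(d+1)-k(2d+1-k)-\alpha(2d-k)=(2d-k)(\alpha(k)-\alpha).
\]
This vanishes for $k=\kappa$ and $k=\kappa'$. If $\theta=1$, subtraction shows
that $\gamma_{\kappa+1}=0$. Since $a_j=rp_j=r^2/q_j$, the powers of $r$ cancel
in either case, and
\[
\prod_ja_j^{\gamma_j}=\prod_{j\leq\kappa}p_j^{\gamma_j}
\prod_{j>\kappa'}q_j^{-\gamma_j}.
\]
The factors of (\ref{e:simplex}) that are not accounted for by $w^\alpha$ and
$\mu$ are collected in
\[
J=1\{a_1>\dots>a_d\}\;e^{f_0(\xi)-f(p,q,V)}
\prod_{i<j,\ i\leq\kappa',\ j>\kappa}\Bigl(1-\frac{a_j^2}{a_i^2}\Bigr).
\]
By Lemma~\ref{l:monotone}, $0\leq J\leq1$. For fixed $\xi$, moreover, $J\to1$
provided that
\begin{equation}
\label{e:separate}
p_j\to0\mbox{ for }j>\kappa\qquad\mbox{and}\qquad
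q_j\to0\mbox{ for }j\leq\kappa'.
\end{equation}

First let $\theta=0$. For fixed $\xi$, $w$ is proportional to $r^{2d-\kappa}$.
We use $(w,\xi)$ as coordinates and put $w=\eps s$. Then (\ref{e:simplex})
becomes
\begin{equation}
\label{e:law0}
\frac{\eps^\alpha}{2d-\kappa}\;J\;s^{\alpha-1}\,ds\;d\mu(\xi)\,dU ,
\end{equation}
and the event $\{|W|\leq\eps\}$ becomes $\{s\leq1\}$. For fixed $(s,\xi)$ we
have $r\to0$, so (\ref{e:separate}) holds. Fatou's lemma and (\ref{e:few}) show
that $\mu$ is finite, and dominated convergence gives the claim.

Next let $\theta=1$. For fixed $\xi$, $w$ is now proportional to
$a_{\kappa+1}r^{2d-\kappa-2}$. We use $(w,r,\xi)$ as coordinates and put
$w=\eps s$, $r=\eps^u$. Then (\ref{e:simplex}) becomes
\begin{equation}
\label{e:law1}
\eps^\alpha L\;J\;s^{\alpha-1}\,ds\;du\;d\mu(\xi)\,dU .
\end{equation}
For fixed $(s,u,\xi)$, the ratios $a_{\kappa+1}/r$ and $r^2/a_{\kappa+1}$ are
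constant multiples of $\eps^{1-(2d-\kappa-1)u}$ and $\eps^{(2d-\kappa)u-1}$.
So (\ref{e:separate}) holds when $u$ lies in
\[
I=\Bigl(\frac1{2d-\kappa},\ \frac1{2d-\kappa-1}\Bigr),
\]
an interval of length $1/(2d^2)$. When $u$ is outside the closure of $I$, one of
the inequalities $a_\kappa>a_{\kappa+1}>a_{\kappa+2}$ eventually fails, and then
$J=0$. As before, Fatou's lemma and (\ref{e:few}) show that $\mu$ is finite. The
event $\{u>2\}$ requires a point of $\Phi$ in $b(0,\eps^2)$, and $\{u<-1\}$
requires $C\not\subset LB$. Both have probability $O(\eps^{2d})$ and may be
discarded. On $-1\leq u\leq2$, dominated convergence applies.
\end{proof}

The same argument identifies the configurations responsible.

\begin{thm}
\label{t:shape}
Condition on $|W|\leq\eps$ and let $\eps\to0$. With probability tending to one,
$N=d+1$, so that $W$ is a simplex. Let $a_1\geq\dots\geq a_d$ be the singular
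values of the matrix of its vertices.
\begin{enumerate}
\item[(a)] The ratios $a_j/a_1$, $j\leq\kappa$, and $a_j/a_1^2$,
$j>\kappa+\theta$, converge jointly in distribution to limits in $(0,\infty)$.
\item[(b)] If $\theta=0$, so does $a_1\eps^{-1/(2d-\kappa)}$. If $\theta=1$,
then $\log a_1/\log\eps$ is asymptotically uniform on $I$, and both
$a_{\kappa+1}/a_1$ and $a_1^2/a_{\kappa+1}$ tend to zero in probability.
\item[(c)] The Voronoi cell $C$, without any rescaling, converges in
distribution in the Hausdorff metric to a random polytope of dimension
$d-\kappa-\theta\geq1$.
\end{enumerate}
\end{thm}

\begin{proof}
The first assertion follows from (\ref{e:many}) and Theorem~\ref{t:volume}.
Dominated convergence in (\ref{e:law0}) and (\ref{e:law1}) shows that the
conditional law of $(s,\xi,U)$, respectively $(s,u,\xi,U)$, converges in total
variation. In the limit the components are independent, $s$ has density
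$\alpha s^{\alpha-1}$ on $(0,1)$, $u$ is uniform on $I$, and $\xi$ has law
$\mu/\|\mu\|$. This gives (a) and (b), and shows that (\ref{e:separate}) holds
in probability. For (c), pass to the limit in (\ref{e:cell}). Since $p_1=1$ and
the first row of $V$ is non-zero, the right hand sides of the constraints
defining $\Sigma$ do not all vanish, so $\Sigma$ has interior points. The limit
of $\diag(q)$ has rank $d-\kappa'$.
\end{proof}

Thus, in the plane $W$ is a triangle of length $\eps^{1/3}$ and width
$\eps^{2/3}$. In space it is a tetrahedron of dimensions
$\eps^{1/4}\times\eps^{1/4}\times\eps^{1/2}$. In both cases the Voronoi cell is
a needle perpendicular to $W$ whose length is of order one.

\section{Tail and maximum of the Delaunay tessellation field estimator}

The estimator combines $d+1$ overlapping contiguous cells. The following
observation implies that as a rule only one of them is very small.

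\begin{res}
\label{l:adjacent}
Two neighbouring points with bounded Voronoi cells cannot both have exactly
$d+1$ neighbours.
\end{res}

\begin{proof}
Let the neighbours of $x$ be $y,z_1,\dots,z_d$. Then $x$ is interior to their
convex hull $S$, and forms a Delaunay cell with any $d$ of them. As $d\geq2$,
each of $x,z_1,\dots,z_d$ is a neighbour of $y$. If $y$ had no other neighbours,
it would be interior to their convex hull, and hence to $S$. But $y$ is a vertex
of $S$.
\end{proof}

\subsection{Tail and moments at a fixed location}

\begin{thm}
\label{t:tail}
Let $\Phi$ be a stationary Poisson process in $\R^d$, $d\geq2$, of intensity
$\lambda>0$. As $t\to\infty$,
\[
\PP\left(\widehat{\lambda(0)}>\lambda t\right)\sim
\frac{\alpha}{\alpha+1}\,M\,K_d\;t^{-\alpha-1}(\log t)^\theta,
\]
where $M=1$ for averaging and
$M=(d+1)^{\alpha+1}d!\,\Gamma(\alpha+2)/\Gamma(\alpha+d+2)$ for linear
interpolation. In particular, for $p>0$, the $p$-th moment of
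$\widehat{\lambda(0)}$ is finite if and only if $p<\alpha+1$.
\end{thm}

\begin{proof}
By scaling, take $\lambda=1$. Let $Z_1\geq\dots\geq Z_{d+1}$ be the terms of
$\widehat{\lambda(0)}$ in Definition~\ref{d:DTFE}. Let $T$ be distributed as the
weight $\tau_x(z)$ at a uniform point $z$ of a simplex with vertex $x$. This law
does not depend on the simplex: either $T=1$, or $T/(d+1)$ is Beta$(1,d)$. In
both cases $\EE T^{\alpha+1}=M$. Theorem~\ref{t:volume} and integration by parts
give
\[
G(\eps):=\EE\bigl[\,|W|\,1\{|W|<\eps\}\bigr]\sim
\frac{\alpha}{\alpha+1}K_d\,\eps^{\alpha+1}L^\theta .
\]
As in the proof of unbiasedness in \cite{Lies09}, the Mecke formula and
stationarity turn a sum over the points $x$ with $0\in W(x\mid\Phi)$ into an
integral over $W$. Therefore
\begin{equation}
\label{e:terms}
\sum_{i=1}^{d+1}\PP(Z_i>t)=\EE\int_W1\{\tau_0(z)>t\,|W|\}\,dz
=\EE\,G(T/t)\sim M\,G(1/t),
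\end{equation}
the last step by dominated convergence, as $T\leq d+1$.

If $Z_2>t$, two vertices of the Delaunay cell covering the origin have
contiguous cells of volume below $(d+1)/t$. By Lemma~\ref{l:adjacent}, one of
them has more than $d+1$ neighbours. The same use of the Mecke formula, together
with (\ref{e:many}), yields
\begin{equation}
\label{e:second}
\PP(Z_2>t)\leq\EE\bigl[\,|W|\,1\{|W|<(d+1)/t,\ N>d+1\}\bigr]
\leq t^{-\alpha-1-1/(2d)}(\log t)^c
\end{equation}
for large $t$. Hence $\PP(Z_1>t)\sim MG(1/t)$ by (\ref{e:terms}). For
$\delta>0$,
\[
\PP(Z_1>t)\leq\PP(\widehat{\lambda(0)}>t)\leq
\PP(Z_1>t-d\,t^{1-\delta})+\PP(Z_2>t^{1-\delta}).
\]
If $\delta$ is small enough, the last term is $o(t^{-\alpha-1})$ by
(\ref{e:second}), and the two bounds are asymptotically equal.
\end{proof}

Since $\alpha+1>2$, the variance constant $c_d$ of \cite{Lies09} is finite in
every dimension. The absence of edges matters here. Suppose that the estimator
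is computed from $\Phi\cap A$ without edge correction, for a bounded convex
window $A$ with the origin in its interior. If $A$ holds exactly $d+1$ points
and their matrix $X$ is in $\sX$, the estimate at the origin is $(d+1)/|S(X)|$.
By (\ref{e:svd}), the contribution of this event to the second moment diverges
like $\int_0da_d/a_d$. The uncorrected estimator thus has infinite variance,
however large the window.

\subsection{The highest peak in a large window}

\begin{thm}
\label{t:max}
Let $\eps_n=\bigl[K_d\,n^d\,(\alpha^{-1}d\log n)^\theta\bigr]^{-1/\alpha}$. For
a Poisson process of unit intensity and $t>0$,
\[
\lim_{n\to\infty}\PP\left(\max_{x\in\Phi\cap[0,n]^d}\widehat{\lambda(x)}
\leq\frac{(d+1)\,t}{\eps_n}\right)=\exp(-t^{-\alpha}).
\]
\end{thm}

\begin{proof}
Put $\eps=\eps_n/t$, so that $n^d\,\PP(|W|\leq\eps)\to t^{-\alpha}$, and
$\delta=\eps^{1/(2d)}$. Call $x\in\Phi$ a {\em peak\/} if
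$|W(x\mid\Phi)|\leq\eps$, $C(x\mid\Phi)\subset x+LB$, and $x$ has exactly $d+1$
neighbours, which lie in $b(x,\delta)$ and are the only other points of $\Phi$
in $b(x,2\delta)$. This property depends only on the points within distance
$2L$ of $x$.

Given $|W|\leq\eps$, the origin is a peak of $\Phi\cup\{0\}$ with probability
tending to one. Indeed, Theorem~\ref{t:shape} covers all requirements but the
last. Given the neighbours, the other points form a Poisson process outside the
flower, so the last one fails with probability $O(\delta^d)$. Hence the expected
number of peaks in $[0,n]^d$ tends to $t^{-\alpha}$, and the expected number of
other points there with $|W(x\mid\Phi)|\leq\eps$ tends to zero.

By Lemma~\ref{l:adjacent}, two peaks $x$ and $y$ are at least $2\delta$ apart.
The disjoint balls $b(x,\delta)$ and $b(y,\delta)$ then each contain a translate
of a configuration counted by $m(\eps,L)$. By the Mecke formula and
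Lemma~\ref{l:upper}, the expected number of pairs of peaks in $[0,n]^d$ within
distance $cL$ of each other is at most
\begin{equation}
\label{e:pairs}
c\,n^dL^d\,m(\eps,L)^2\leq n^d\eps^{2\alpha}L^c\to0 .
\end{equation}

Divide the window into unit cubes, and let $Y_i$ indicate that the $i$-th cube
contains a peak. Write $i\approx j$ if the two cubes are within distance $4L$.
Then $Y_i$ is independent of $(Y_j)_{j\not\approx i}$. In this situation,
\cite[Theorem~1]{AGG89} states that
\[
\Bigl|\PP\Bigl(\sum_iY_i=0\Bigr)-e^{-\sum_i\EE Y_i}\Bigr|\leq
\sum_{i\approx j}\EE Y_i\,\EE Y_j+\sum_{i\approx j,\ i\neq j}\EE[Y_iY_j].
\]
The first sum is $O(L^dn^{-d})$. By (\ref{e:pairs}), the second tends to zero
and $\sum_i\EE Y_i\to t^{-\alpha}$.
\end{proof}

\section{Comparison to the Voronoi estimator}

The Voronoi estimator \cite{BarrScho10,Ord78} takes the value
$\widehat{\lambda_V(z)}=1/|C(x\mid\Phi)|$ for $z\in C(x\mid\Phi)$. It spreads
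the mass of a point over a region that is on average $d+1$ times smaller than
the contiguous cell, so one might expect it to have the heavier tail. The
reverse is true.

\begin{thm}
\label{t:voronoi}
As $t\to\infty$, $\PP(\widehat{\lambda_V(0)}>t)=t^{-(d+2)+o(1)}$. Hence for
$\alpha+1\leq p<d+2$ the $p$-th moment is finite for the Voronoi estimator and
infinite for the DTFE.
\end{thm}

\begin{proof}
Put $\eps=1/t$. As in (\ref{e:terms}), the probability equals
$\EE[\,|C|\,1\{|C|<\eps\}]$. Apply Lemma~\ref{l:geometry} with $H=L^{d(d+1)}$ on
the event in (\ref{e:regular}). If $|C|<\eps$, then (iii) and
Lemma~\ref{l:count}(c) show that the profile has $2^{-\chi}\leq c\,\eps^{d+1}$
and $2^{-\chi}\leq2^{-\sigma}$. So, by (\ref{e:Psi}), for $0<\delta<1$,
\[
\PP(|C|<\eps)\leq L^c\,\eps^{(d+1)(1-\delta)}
\sum_{n\geq0}(n+1)^{2d}\,2^{-\delta n}+o(\eps^{2d}),
\]
which gives the upper bound. Conversely, the set of $X\in\sX$ with
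$\eps/2<|C(X)|<\eps$ and $C(X)\subset c\,\eps^{1/d}B$ is a dilate of a fixed set
with non-empty interior. Its measure is a positive multiple of $\eps^{d+1}$, and
$F(C(X))\to0$ uniformly on it. The lower bound follows from (\ref{e:simplex}).
\end{proof}

The gap $d+1-\alpha$ between the two thresholds is $1/3$ in the plane and $1/2$
in space, and is asymptotic to $(3-2\sqrt2)\,d$ in high dimensions.

\section{Poisson processes in the plane}

For $d=2$, the constant reduces to a single integral. We shall need the
Mellin--Barnes formula
\begin{equation}
\label{e:barnes}
(x+y)^{-8/3}=\frac{1}{2\pi\,\Gamma(8/3)}\int_{-\infty}^\infty
|\Gamma(4/3+it)|^2\,x^{-4/3-it}\,y^{-4/3+it}\,dt,\qquad x,y>0,
\end{equation}
and the triplication formula
$\Gamma(z)\Gamma(z+1/3)\Gamma(z+2/3)=2\pi\,3^{1/2-3z}\,\Gamma(3z)$; see
\cite{PariKami01}.

\begin{thm}
\label{t:plane}
In the plane, $\PP(|W|\leq\eps)\sim K_2\,\eps^{8/3}$ with
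\[
K_2=\frac{2^{1/3}\,\pi^{5/3}}{45\,\Gamma(5/3)^3}\int_{-\infty}^\infty
\left|\Gamma(2+3it)\,\Gamma\left(\frac16+\frac{it}2\right)\right|^2dt
\approx4.09 .
\]
\end{thm}

\begin{proof}
Describe three points surrounding the origin by their distances $r_0,r_1,r_2$
and their directions $\phi+\pi$, $\phi+\phi_1$, $\phi-\phi_2$. Here
$\phi_1,\phi_2>0$, and $\phi_1+\phi_2$ is the smallest of the three angles at
the origin. Almost every unordered triple has exactly one such description, and
the volume element is $r_0r_1r_2\,dr_0\,dr_1\,dr_2\,d\phi_1\,d\phi_2\,d\phi$.

Divide $r_0,r_1,r_2,\phi_1,\phi_2$ by $\eps^{1/3}$, keeping their names. The
rescaled variables are tight given $|W|\leq\eps$. This follows from
Theorem~\ref{t:shape} and its proof, because the first row of $V$ has no zero
entry $\mu$-almost everywhere. For fixed values of these variables, the area of
the triangle divided by $\eps$ converges to
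\[
A=\tfrac12\bigl[\phi_1r_1(r_0+r_2)+\phi_2r_2(r_0+r_1)\bigr].
\]
Take $\phi=0$ and put $y_i=(r_0+r_i)/(2\phi_i)$. The vertices of the Voronoi cell
converge to the points of the vertical axis at heights $y_1$, $-y_2$ and
$(\phi_1y_1-\phi_2y_2)/(\phi_1+\phi_2)$. The third lies between the other two,
so the area of the flower tends to $\pi(y_1^2+y_2^2)$. By tightness and bounded
convergence on bounded sets,
\[
K_2=2\pi\int_{(0,\infty)^5}1\{A\leq1\}\,e^{-\pi(y_1^2+y_2^2)}\,
r_0r_1r_2\,dr_0\,dr_1\,dr_2\,d\phi_1\,d\phi_2 .
\]

Substitute $r_i=r_0b_i$ and $\phi_i=r_0(1+b_i)/(2y_i)$ for $i=1,2$. Then
\[
A=\tfrac14\,r_0^3\,(1+b_1)(1+b_2)\Bigl(\frac{b_1}{y_1}+\frac{b_2}{y_2}\Bigr),
\]
and the volume element becomes
$\frac14r_0^7\,dr_0\prod_ib_i(1+b_i)\,y_i^{-2}\,db_i\,dy_i$. Integration over
$r_0$ leaves
\[
K_2=2^{4/3}\pi\int_{(0,\infty)^4}
\Bigl(\frac{b_1}{y_1}+\frac{b_2}{y_2}\Bigr)^{-8/3}
\prod_{i=1}^2\frac{b_i\,e^{-\pi y_i^2}}{(1+b_i)^{5/3}\,y_i^2}\,db_i\,dy_i .
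\]
Insert (\ref{e:barnes}). The resulting integral converges absolutely, and for
fixed $t$ it splits into two complex conjugate factors. The first is
\[
\int_0^\infty\frac{b^{-1/3-it}}{(1+b)^{5/3}}\,db
\int_0^\infty y^{-2/3+it}e^{-\pi y^2}dy=
\frac{\Gamma(2/3-it)\,\Gamma(1+it)}{\Gamma(5/3)}\;
\frac{\Gamma(1/6+it/2)}{2\,\pi^{1/6+it/2}} .
\]
By the triplication formula,
\[
|\Gamma(2/3+it)\,\Gamma(1+it)\,\Gamma(4/3+it)|^2
=\frac{4\pi^2}{27}\,|\Gamma(2+3it)|^2 .
\]
Since $\Gamma(8/3)=\frac53\Gamma(5/3)$, the constants combine to the stated one.
\end{proof}

For averaging in the plane, Theorem~\ref{t:tail} thus reads
$\PP(\widehat{\lambda(0)}>\lambda t)\sim\frac8{11}K_2\,t^{-11/3}$, with
$\frac8{11}K_2\approx2.97$.

\section{Discussion}

We determined the tail of the DTFE under complete spatial randomness, the
configurations that produce it, and the limit law of the highest peak. The
variance and the skewness are finite in every dimension $d\geq2$. In the plane
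the kurtosis is infinite, so the sample variance of simulated DTFE values itself
has infinite variance. In space the moments exist only below order $9/2$, rather
than the order $7$ implied by the usual fitting formula. This agrees with the
excess of high values reported in \cite{Pand13}, although our results are
asymptotic and say nothing about the quality of the fit at moderate values.

Theorem~\ref{t:shape} bears on the use of the DTFE to detect anisotropic
structure. Even for an isotropic Poisson process, the highest peaks are shaped
like filaments in the plane and like sheets in space, and they become flatter as
they become higher. They can be recognised, however, since each is carried by a
single point with exactly $d+1$ neighbours.

For $d\geq3$ we have only the multiple integral of Section~\ref{S:shape} for
$K_d$, and a reduction like that of Theorem~\ref{t:plane} would be useful for
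$d=3$. We have also not determined which edge corrections preserve the threshold
$\alpha+1$ in a bounded window.

\end{document}
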